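# A Short Proof of Asymptotic Normality for the Smooth Nonparametric Estimator of Cut-Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Peng, Manatunga and Guo (2019) estimated optimal cut-points of a continuous scale by maximizing a kernel-smoothed criterion, and derived the limiting distribution from the uniform convergence of a sample Hessian. A shorter proof is given here. It applies the delta method to the first-order condition and controls the remainder by one elementary second-moment inequality. It assumes a smooth criterion with a unique, interior, nondegenerate maximizer, bounded densities that are smooth near the cut-points, a Lipschitz kernel of order $r\ge2$, and a bandwidth with $h\to0$ and $nh^3\to\infty$. These conditions are weaker than the original ones. The proof also shows that the published bias formula can fail for nonlinear criteria. The expansion obtained here yields the published theorem in every case in which that theorem is true, and supplies the missing bias term in the remaining cases.

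**Keywords:** Asymptotic normality; Cut-point; Delta method; Kernel smoothing; Maximal inequality

## 1. Introduction

A continuous clinical score often has to be divided into categories that match an established ordinal diagnosis. The dividing values, or cut-points, are estimated from data, and confidence intervals for them rest on a limit theorem.

Peng et al. [1] defined optimal cut-points by maximizing a smooth function of the table that cross-classifies the categorized score and the diagnosis. Their estimator maximizes a step function and has nonstandard asymptotics. Qiu et al. [2] smoothed the table with a kernel. Their Theorem 1 gives consistency, and their main result, Theorem 2, gives the asymptotic bias and a normal limit. Related problems include kernel estimation of a mode [3, 4], smoothed maximum score estimation [5], and classification by the crossing points of two kernel density estimates [6].

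The proof in [2], the only one we know of, has the same outline as those in [3, 5]: it expands the sample score about the true value. This requires an explicit formula for the sample Hessian and a proof that it converges uniformly. The latter is obtained from Silverman's theorem on estimates of density derivatives [7], under the condition $nh^3/\log(1/h)\to\infty$. The consistency argument uses Euclidean classes of functions [8].

In this paper the sample criterion is differentiated only once. The score is a fixed smooth function of kernel estimates of distribution functions and densities, so it suffices to expand those estimates at the estimated cut-points. A short inequality (Lemma 3) allows their random errors to be evaluated at the true cut-points instead. The rate and the limiting distribution then come from a single equation. There is no sample Hessian, entropy bound or weak convergence of processes. Beyond elementary probability, we quote only the Dvoretzky–Kiefer–Wolfowitz inequality and Lindeberg's central limit theorem.

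The individual devices are classical. Bounding an increment relative to the noise level plus the estimation error is due to Huber [9]; see also [8]. The dyadic decomposition in Lemma 3 is the one in Kolmogorov's continuity criterion. Lemmas 1 and 2 are standard kernel calculations in the manner of Parzen [3], and the convolution identity used for consistency is also standard. Our contribution is to combine them into a short and complete proof.

One correction is unavoidable. Smoothing biases the table as well as the densities, and the bias formula of [2] accounts only for the densities. The omitted term vanishes for affine criteria such as the correct classification rate, but not in general. We therefore prove the theorem with this term included, and determine exactly when the published form holds.

Section 2 recalls the estimator, and Section 3 states the results. Section 4 shows by example that the correction is needed, and Section 5 contains some remarks. The proofs of the theorems are in the Appendix.

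## 2. The Estimation Procedure

### 2.1. A review of the framework

Let $(X_k,Y_k)$, $k=1,\dots,n$, be independent copies of $(X,Y)$, where $Y\in\{1,\dots,L\}$ and $X$ is a real random variable with values in $[x_L,x_U]$. Put $F_j(x)=\Pr(X\le x,Y=j)$, and let $f_j$ be its density. The parameter space $\Theta$ is a set of vectors $d=(d_1,\dots,d_{L-1})^T$ with
$$x_L=d_0\le d_1\le\dots\le d_{L-1}\le d_L=x_U.$$
Infinite endpoints are allowed, in which case compactness refers to the extended real line.

The table $P(d)$ has entries $p_{ij}(d)=F_j(d_i)-F_j(d_{i-1})$, $1\le i,j\le L$. Given a criterion $\vartheta$, the target is
$$d^*=\arg\max_{d\in\Theta}\vartheta(P(d)).$$
Replacing $F_j$ by $\hat F_j(x)=n^{-1}\sum_kI(X_k\le x,Y_k=j)$ gives the empirical table $P_n(d)$ of [1].

### 2.2. The smooth estimator and its score

For a kernel $K$ and a bandwidth $h=h_n$, let $S(u)=\int_{-\infty}^uK(v)\,dv$ and
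$$\tilde F_j(x)=\frac1n\sum_{k=1}^nS\Big(\frac{x-X_k}{h}\Big)I(Y_k=j),\qquad \tilde f_j=\tilde F_j'.$$
Replacing $F_j$ by $\tilde F_j$ gives the smoothed table $\tilde P_n(d)$. The estimator of [2] is a measurable maximizer $\hat d$ of $\vartheta(\tilde P_n(d))$ over $\Theta$.

For $1\le l\le L-1$ and $1\le j\le L$, define
$$c_{lj}(p)=\frac{\partial\vartheta(p)}{\partial p_{lj}}-\frac{\partial\vartheta(p)}{\partial p_{l+1,j}},\qquad \Psi_l(p,g)=\sum_{j=1}^Lc_{lj}(p)\,g_{lj}.$$
Collect the table and the densities at the cut-points into one vector:
$$T(d)=\big(P(d),\{f_j(d_l)\}_{l,j}\big),\qquad T_n(d)=\big(\tilde P_n(d),\{\tilde f_j(d_l)\}_{l,j}\big),\qquad \bar T_n(d)=ET_n(d).$$
By the chain rule,
$$\nabla_d\,\vartheta(P(d))=\Psi(T(d)),\qquad \nabla_d\,\vartheta(\tilde P_n(d))=\Psi(T_n(d)).\tag{1}$$
The map $\Psi$ depends on neither the data nor the bandwidth.

## 3. Asymptotic Studies

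### 3.1. Asymptotic properties of $\hat d$

Fix an integer $r\ge2$. Our conditions are the following.

**(A1)** $\Theta$ is compact and contains a neighbourhood in $\mathbb R^{L-1}$ of $d^*$, which is the unique maximizer. The function $\vartheta$ is continuous on an open set containing $P(\Theta)$ and is $C^2$ near $P(d^*)$. The Hessian $Q$ of $\vartheta(P(d))$ at $d^*$ is nonsingular.

**(A2)** Each $f_j$ is bounded, and is $C^r$ near $d_1^*,\dots,d_{L-1}^*$.

**(A3)** $h\to0$ and $nh^3\to\infty$.

**(A4)** $K$ is Lipschitz, $\int(1+|u|^r)|K(u)|\,du<\infty$, $\int K=1$, and $\int u^iK(u)\,du=0$ for $1\le i<r$.

These follow from conditions (C1)–(C4) of [2] and the standing assumptions made there: a smooth criterion, compact support and parameter space, and an interior maximizer. We drop the logarithm in the bandwidth condition, the symmetry of $K$, and the monotonicity and twice differentiability of $S$.

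One more condition is used, only to evaluate the bias.

**(E)** Either $\vartheta$ is affine, or each $f_j$, as a function on $\mathbb R$, is $C^r$ near each finite endpoint $x_L,x_U$.

If the smoothness in (C2) of [2] is understood on the whole line, as in the Taylor expansion (18) of that paper, then (E) is automatic. If it is understood only on $[x_L,x_U]$, the densities may jump at the endpoints. Theorem 1 and expansion (2) below cover both readings.

Put
$$a=(nh)^{-1/2},\qquad \beta_n=\Psi(\bar T_n(d^*)),\qquad \mu=\frac1{r!}\int(-u)^rK(u)\,du,\qquad c^*_{lj}=c_{lj}(P(d^*)).$$
The vector $\beta_n$ is nonrandom. Let $b$ be the table with entries $b_{ij}=\mu\{f_j^{(r-1)}(d_i^*)-f_j^{(r-1)}(d_{i-1}^*)\}$, where the terms at $x_L$ and $x_U$ are taken to be zero. Define vectors $A,B$ and a diagonal matrix $\Pi$ by
$$A_l=\mu\sum_jc_{lj}^*f_j^{(r)}(d_l^*),\qquad B_l=\sum_jf_j(d_l^*)\,\nabla c_{lj}(P(d^*))^Tb,\qquad \Pi_{ll}=\sum_j(c^*_{lj})^2f_j(d_l^*)\int K^2.$$
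Here $A$, $Q$ and $\Pi$ are the quantities so named in [2]. The off-diagonal entries of $\Pi$ are left there as limits, which Lemma 2 shows to be zero. Write $\Sigma=Q^{-1}\Pi Q^{-1}$.

**Theorem 1.** *Under (A1)–(A4), almost surely,*

*(i) $\sup_{d\in\Theta}|\vartheta(\tilde P_n(d))-\vartheta(P_n(d))|\to0$;*

*(ii) $\hat d\to d^*$.*

**Theorem 2.** *Under (A1)–(A4), there are random vectors $\xi_n\xrightarrow{d}N(0,\Pi)$ such that*
$$\hat d-d^*=-Q^{-1}(\beta_n+a\xi_n)+o_p(|\beta_n|+h^r+a).\tag{2}$$
*If (E) also holds, then $\beta_n=h^r(A+B)+o(h^r)$, and the following statements hold.*

*(i) If $nh^{2r+1}\to\infty$, then $h^{-r}(\hat d-d^*)\xrightarrow{P}-Q^{-1}(A+B)$.*

*(ii) With no further condition on $h$,*
$$\sqrt{nh}\,\big\{\hat d-d^*+h^rQ^{-1}(A+B)+o_p(h^r)\big\}\xrightarrow{d}N(0,\Sigma).$$
*In particular, if $nh^{2r+1}\to\lambda<\infty$, then*
$$\sqrt{nh}\,(\hat d-d^*)\xrightarrow{d}N\big(-\lambda^{1/2}Q^{-1}(A+B),\,\Sigma\big).$$

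### 3.2. Relation to the published statement

Theorem 2 of [2] asserts (i) and (ii) with $A$ in place of $A+B$, and assumes $nh^{2r+3}\to0$ in (ii). Under (A1)–(A4), each of these assertions, in its own bandwidth range, holds if and only if
$$\beta_n=h^rA+o(h^r+a).\tag{3}$$

Sufficiency is immediate from (2). For necessity, put $s_n=h^r+a$. Each assertion gives $\hat d-d^*=O_p(s_n)$, so $\beta_n=O(s_n)$ by (2). Take any subsequence along which $(\beta_n-h^rA)/s_n\to v$ and $a/s_n$ converges. By (2), $(\hat d-d^*+h^rQ^{-1}A)/s_n$ has a possibly degenerate normal limit with mean $-Q^{-1}v$. The published assertion makes this mean zero, so $v=0$.

Thus (2) contains every true instance of the published theorem. Under (E), condition (3) says that $B=0$ or $nh^{2r+1}\to0$. This includes all affine criteria and all undersmoothing bandwidths.

The term $B$ is lost in the proof of Lemma 2 of [2], where $\partial\tilde P_n/\partial d$ at $d^*$ is taken to be $O_p(1/(nh))$. Its nonzero entries are $\pm\tilde f_j(d_l^*)$, which converge to $\pm f_j(d_l^*)$.

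## 4. Examples

We give a counterexample to the published bias formula under each reading of (C2). Let $L=2$ and $\vartheta(p)=p_{11}p_{22}$. Let $X$ have density $f$ and distribution function $F$ on $[x_L,x_U]=[0,1]$, with median $m$, and let $Y$ be uniform on $\{1,2\}$ and independent of $X$. Take for $\Theta$ any compact subinterval of $[0,1]$ with $m$ in its interior. Use the standard normal kernel, so that $r=2$ and $\mu=1/2$, and let $h=n^{-1/6}$.

Then $\vartheta(P(d))=F(d)\{1-F(d)\}/4$, so $d^*=m$. Also $c_{11}=p_{22}$ and $c_{12}=-p_{11}$, with $p_{11}(m)=p_{22}(m)=1/4$, and $b_{11}=-b_{22}=f'(m)/4$. Hence
$$Q=-f(m)^2/2,\qquad A=0,\qquad B=-f(m)f'(m)/4.$$
The published theorem therefore asserts that $h^{-2}(\hat d-m)\xrightarrow{P}0$.

**Example 1 (a density that is smooth on the line).** Let $f(x)=280x^3(1-x)^4$ on $[0,1]$. Condition (E) holds, and Theorem 2(i) gives
$$h^{-2}(\hat d-m)\xrightarrow{P}-\frac{f'(m)}{2f(m)},$$
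the familiar bias of a kernel-smoothed quantile [10]. This limit is nonzero. Indeed, $f'$ vanishes in $(0,1)$ only at $3/7$, and $F(3/7)\ne1/2$ because $F$ is a polynomial with integer coefficients.

**Example 2 (a density that is positive on the closed support).** Let $f(x)=(3+2x)/4$ on $[0,1]$, and put $\bar F(x)=\int F(x-hu)K(u)\,du$. By definition,
$$\beta_n=\tfrac14\bar F'(m)\{\bar F(0)+\bar F(1)-2\bar F(m)\}.$$
Lemma 1 gives $\bar F'(m)\to f(m)$ and $\bar F(m)=1/2+O(h^2)$. By dominated convergence, $\bar F(0)/h\to f(0)/\sqrt{2\pi}$ and $\{\bar F(1)-1\}/h\to-f(1)/\sqrt{2\pi}$. Since $a=o(h)$, expansion (2) yields
$$h^{-1}(\hat d-m)\xrightarrow{P}-\frac1{4\sqrt{2\pi}\,f(m)}.$$
Here the bias has order $h$ rather than $h^2$.

## 5. Concluding Remarks

The asymptotic covariance of [2] is unchanged, and the correction concerns only the centring. The boundary bias of Example 2 is easily avoided. If the table is formed with $x_L=-\infty$ and $x_U=\infty$, then (E) holds whatever the support of $X$. Like the theorems of [2], ours concern nonrandom bandwidths and do not cover a bandwidth chosen by cross-validation.

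## Appendix A: Proofs of Theorems

Conditions (A1)–(A4) are assumed throughout, and $C$ denotes a constant independent of $n$ that may change from line to line. Being Lipschitz and integrable, $K$ is bounded and vanishes at infinity. Write $Z_j(x)=\tilde f_j(x)-E\tilde f_j(x)$.

**Proof of Theorem 1.** The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that the empirical distribution function $G_n$ of $n$ independent observations from $G$ satisfies $\Pr(\|G_n-G\|_\infty>t)\le2e^{-2nt^2}$ for $t>0$. Apply it to the variable equal to $\arctan X$ if $Y=j$ and to $2$ otherwise. It shows that $\|\hat F_j-F_j\|_\infty$ is $O_p(n^{-1/2})$ and, by the Borel–Cantelli lemma, tends to zero almost surely.

Since $\tilde F_j(x)=\int\hat F_j(x-hu)K(u)\,du$, we have
$$\|\tilde F_j-E\tilde F_j\|_\infty\le\|\hat F_j-F_j\|_\infty\int|K|,\qquad \|E\tilde F_j-F_j\|_\infty\le h\|f_j\|_\infty\int|uK(u)|\,du.\tag{4}$$
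Thus $P_n$ and $\tilde P_n$ both converge uniformly to $P$, almost surely. As $\vartheta$ is uniformly continuous on a compact neighbourhood of $P(\Theta)$, both sample criteria converge uniformly to $\vartheta(P(\cdot))$. This gives (i), and also
$$0\le\vartheta(P(d^*))-\vartheta(P(\hat d))\le2\sup_{d\in\Theta}|\vartheta(\tilde P_n(d))-\vartheta(P(d))|\to0.$$
Every limit point of $\hat d$ in the compact set $\Theta$ is therefore a maximizer, and so equals $d^*$. ∎

**Lemma 1.** *If $g$ is bounded, measurable and $C^r$ near $x_0$, then, as $(x,h)\to(x_0,0)$,*
$$h^{-r}\Big\{\int g(x-hu)K(u)\,du-g(x)\Big\}\to\mu g^{(r)}(x_0).$$

**Proof of Lemma 1.** Let $R(x,t)=g(x+t)-\sum_{i<r}g^{(i)}(x)t^i/i!$. By (A4), the left side equals $\int h^{-r}R(x,-hu)K(u)\,du$. For $x$ near $x_0$ we have $|R(x,t)|\le C|t|^r$, by Taylor's theorem for small $|t|$ and by boundedness of $g$ for all other $t$. For fixed $u$, Taylor's theorem also gives $h^{-r}R(x,-hu)\to(-u)^rg^{(r)}(x_0)/r!$. Dominated convergence completes the proof. ∎

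**Lemma 2.** *The vector $\zeta_n=\{Z_j(d_l^*)/a\}_{l,j}$ converges in distribution to a vector of independent centred normal variables with variances $f_j(d_l^*)\int K^2$.*

**Proof of Lemma 2.** Let $V_{lj}=K((d_l^*-X)/h)I(Y=j)$. Then $\zeta_n$ is a sum of $n$ independent copies of $a(V-EV)$, and its covariance is $h^{-1}\mathrm{Cov}(V)$. We have $EV=O(h)$, and $V_{lj}V_{l'j'}=0$ for $j\ne j'$. The $d_l^*$ are distinct because $d^*$ is interior, so dominated convergence gives
$$h^{-1}E(V_{lj}V_{l'j})=\int K(u)K\Big(u+\frac{d_{l'}^*-d_l^*}h\Big)f_j(d_l^*-hu)\,du\to I(l=l')f_j(d_l^*)\int K^2.$$
The covariance thus converges, and the summands are bounded by $Ca\to0$. Lindeberg's theorem applies. ∎

**Lemma 3.** *For each $j$ and each $x_0\in\mathbb R$,*
$$E\sup_{x\in\mathbb R}\frac{|Z_j(x)-Z_j(x_0)|}{a+|x-x_0|}\le C(nh^3)^{-3/8}\to0.$$

**Proof of Lemma 3.** By the Cauchy–Schwarz inequality, $(\int|K|^{1/2})^2\le\pi\int(1+u^2)|K(u)|\,du<\infty$. The Lipschitz property then gives
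$$\int\{K(u+s)-K(u)\}^2du\le C|s|^{3/2}\int|K(u+s)-K(u)|^{1/2}du\le C|s|^{3/2}.$$
Since $f_j$ is bounded, it follows that $E\{Z_j(x)-Z_j(y)\}^2\le Ca^2|(x-y)/h|^{3/2}$. For either choice of sign, the continuous process $W(t)=Z_j(x_0\pm at)/a$, $t\ge0$, therefore satisfies
$$E\{W(t)-W(s)\}^2\le\sigma^2|t-s|^{3/2},\qquad\sigma^2=C(a/h)^{3/2}=C(nh^3)^{-3/4}.$$
It remains to show that $E\sup_{t\ge0}|W(t)-W(0)|/(1+t)\le C\sigma$.

For $m\in\mathbb Z$, define $R_m\ge0$ by
$$R_m^2=\sum_{k\ge1}\frac{\{W(k2^{-m})-W((k-1)2^{-m})\}^2}{(1+k2^{-m})^2}.$$
As $\sum_{k\ge1}(1+k\delta)^{-2}\le\min(\delta^{-1},2\delta^{-2})$ for $\delta>0$, we have $ER_m^2\le2\sigma^22^{-|m|/2}$.

Given $t\ge0$, let $t_m=2^{-m}\lfloor2^mt\rfloor\le t$. Then $t_m-t_{m-1}$ is $0$ or $2^{-m}$, so $|W(t_m)-W(t_{m-1})|\le(1+t)R_m$. Moreover, $t_m=0$ when $2^{-m}>t$, and $t_m\to t$ as $m\to\infty$. Telescoping gives
$$E\sup_{t\ge0}\frac{|W(t)-W(0)|}{1+t}\le\sum_{m\in\mathbb Z}ER_m\le\sqrt2\,\sigma\sum_{m\in\mathbb Z}2^{-|m|/4}=C\sigma.\qquad∎$$

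**Proof of Theorem 2.** Let $\Delta=\hat d-d^*$, which tends to zero by Theorem 1. Let $\dot T$ be the derivative of $T$ at $d^*$, and $\dot\Psi$ the derivative of $\Psi$ at $T(d^*)$. By (1), $\Psi(T(d^*))=0$ and $\dot\Psi\dot T=Q$. With probability tending to one, $\hat d$ is interior and $\Psi(T_n(\hat d))=0$.

Split $T_n(\hat d)-\bar T_n(d^*)$ into three parts:
$$\begin{aligned}
T(\hat d)-T(d^*)&=\dot T\Delta+o_p(|\Delta|),\\
(\bar T_n-T)(\hat d)-(\bar T_n-T)(d^*)&=o_p(h^r),\\
(T_n-\bar T_n)(\hat d)&=(0,a\zeta_n)+o_p(a+|\Delta|).
\end{aligned}$$
The first line is the differentiability of $T$. The second is Lemma 1 for $F_j$ and $f_j$ at each $d_l^*$; the terms at the fixed endpoints $x_L,x_U$ cancel exactly. In the third, the table coordinates are $O_p(n^{-1/2})=o_p(a)$ by (4), and the density coordinates are given by Lemma 3.

By (4) and Lemma 1, $\bar T_n(d^*)\to T(d^*)$. Since $\zeta_n=O_p(1)$, the three lines show that $T_n(\hat d)$ has the same limit in probability. As $\Psi$ is $C^1$ near that limit,
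$$-\beta_n=\Psi(T_n(\hat d))-\Psi(\bar T_n(d^*))=Q\Delta+a\xi_n+o_p(|\Delta|+h^r+a),\tag{5}$$
where $\xi_n$ is $\dot\Psi$ applied to $(0,\zeta_n)$. Its coordinates are $\sum_jc_{lj}^*\zeta_{n,lj}$, so $\xi_n\xrightarrow{d}N(0,\Pi)$ by Lemma 2. Because $Q$ is invertible, (5) gives $\{1-o_p(1)\}|\Delta|\le O_p(|\beta_n|+h^r+a)$. Substituting this bound in the remainder of (5) proves (2).

Now assume (E). If $\vartheta$ is affine, the $c_{lj}$ are constant, so $B=0$ and Lemma 1 for $f_j$ gives $\beta_n=h^rA+o(h^r)$. Otherwise Lemma 1 also applies to $F_j$ at each finite endpoint, where $f_j^{(r-1)}=0$ because $f_j$ vanishes on one side. At an infinite endpoint there is no bias. Hence
$$\bar T_n(d^*)-T(d^*)=h^r\big(b,\{\mu f_j^{(r)}(d_l^*)\}_{l,j}\big)+o(h^r),$$
and the differentiability of $\Psi$ gives $\beta_n=h^r(B+A)+o(h^r)$. In both cases (2) becomes
$$\hat d-d^*=-h^rQ^{-1}(A+B)-aQ^{-1}\xi_n+o_p(h^r)+o_p(a).$$
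Since $h^r/a=(nh^{2r+1})^{1/2}$, dividing by $h^r$ gives (i), and dividing by $a$ gives (ii). ∎
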